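# Divergence of Proportional-plus-Damping Set Aggregation for Lagrangian Systems under Arbitrarily Slow Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng et al. showed that a model-free proportional-plus-damping law drives Lagrangian systems to the intersection of their convex target sets over any fixed connected undirected graph. For switching graphs they cancelled the dynamics exactly. We show that large damping and slow switching cannot replace this cancellation. Our network consists of two unit masses and one two-link arm, and its target sets are two lines and the plane. The arm may be any one whose shoulder inertia is nonconstant and always exceeds its elbow inertia, including the arm simulated by Meng et al. For every sufficiently large damping gain $k$, an open set of initial states diverges under every alternation of two undirected graphs whose switching intervals exceed a constant times $k$. We also give a sufficient gain condition for general uniformly jointly connected networks. Together, these results show that for large $k$ the guaranteed radius of attraction of the example has exact order $k^2$, uniformly in the dwell time.

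## I. Introduction

In a set aggregation problem, each agent knows one convex set, and the group must meet in the intersection of all the sets. For first-order agents, projected consensus algorithms accomplish this even when the communication graph switches [1], [2]. Robots and vehicles, however, have inertia, and their models are seldom known exactly.

Meng, Yang, Shi, Dimarogonas, Hong and Johansson [3] (see also [4]) studied the problem for Lagrangian agents. Over a fixed connected undirected graph, they proved global aggregation with a proportional-plus-damping law that uses no model information. Over switching graphs, they assumed exact knowledge of the dynamics, linearized each agent by feedback, and proved global aggregation for all large damping gains. They introduced the assumption as a simplification. This raises the question of whether the model-free law would also work, at least under strong damping and slow switching.

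Model-free consensus laws for fixed undirected graphs were analyzed in [5], [6]. Switching graphs were handled by adaptive laws in [7], [8], which use the parametric structure of the dynamics. The authors of [9] obtained semi-global leader tracking over switching directed graphs with a discontinuous model-free law. These works give sufficient conditions. The closest negative result we know is [10], where an inertia matrix and a potential are constructed so that no scalar PID gains regulate a single manipulator globally. That example uses the integral action, which is absent here.

In this work, we answer the question negatively for standard robot arms and determine how much of the switching result survives. The contributions are the following.

- We construct a network of one arm and two unit masses, with two lines and the plane as target sets, on which the model-free law diverges. The arm needs only a nonconstant shoulder inertia that exceeds its elbow inertia. Divergence occurs for every large gain $k$, from an open set of initial states, whenever two given graphs alternate with intervals longer than a constant times $k$. Both graphs can be made connected by an extra link whose weight is small relative to $k$ divided by the longest interval.
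- We show that, on general uniformly jointly connected networks and for large $k$, the law succeeds from a ball of radius proportional to $k^2$. The example shows that this order is optimal, whatever the dwell time.

The mechanism is a ratchet. While the shoulder spins, centrifugal force locks the elbow, and a reversal of the shoulder releases it. We arrange that the shoulder reverses only while the elbow is being pulled away from the common target. The analysis of locking uses weak convergence in the spirit of [11]. The effect resembles the dry friction produced by wiggly energies [12], [13] and capture into resonance [14]. No result from these works is needed in the proofs.

Section II contains the preliminaries. Section III proves the sufficient condition, and Section IV constructs the diverging network. Section V concludes.

## II. Preliminaries

### A. Convex analysis

Let $\|\cdot\|$ be the Euclidean norm. For a nonempty closed convex set $\mathcal S$, let $P_{\mathcal S}$ be the projection onto $\mathcal S$, and put $\|x\|_{\mathcal S}=\|x-P_{\mathcal S}(x)\|$. Then
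$$(x-y)^{\rm T}(x-P_{\mathcal S}(x))\ge\|x\|_{\mathcal S}^2,\qquad y\in\mathcal S. \tag{1}$$

### B. Graph theory

The graph $\mathcal G_{\sigma(t)}$ on $\{1,\dots,n\}$ is undirected, and $\mathcal N_i(t)$ is the set of neighbors of $i$. The graph is constant on intervals $[t_l,t_{l+1})$, where $t_0=0$ and $t_{l+1}-t_l\ge\tau_d$ for a *dwell time* $\tau_d>0$. It is *uniformly jointly connected* if, for some $T_0$, its union over every interval $[t,t+T_0)$ is connected. Its weighted Laplacian is $L(t)$.

### C. Problem definition

The agents satisfy
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i,\qquad q_i\in\mathbb R^m, \tag{2}$$
with smooth coefficients and the standard properties
$$0<m_*I\le M_i\le m^*I,\qquad \dot M_i=C_i+C_i^{\rm T},\qquad \|C_i\|\le k_C\|\dot q_i\|.$$
We adopt the assumptions and the objective of [3].

**Assumption 1.** The target sets $\mathcal X_i$ are closed and convex, and their intersection $\mathcal X_0$ is nonempty and bounded.

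**Assumption 2.** The edge weights $a_{ij}(t)=a_{ji}(t)$ are continuous and lie in $[a_*,a^*]$, where $a_*>0$.

**Definition 1.** A solution achieves *set aggregation* if $\|q_i\|_{\mathcal X_0}\to0$, $q_i-q_j\to0$ and $\dot q_i\to0$ for all $i,j$.

The model-free law of [3] is
$$\tau_i=-k\dot q_i+F_i,\qquad F_i=-(q_i-P_{\mathcal X_i}(q_i))-\sum_{j\in\mathcal N_i(t)}a_{ij}(t)(q_i-q_j), \tag{3}$$
and the model-based law is
$$\tau_i=C_i\dot q_i+M_i(-k\dot q_i+F_i). \tag{4}$$

**Remark 1.** By [3, Theorem 1], law (3) achieves aggregation from every initial state if $k>0$ and the weighted graph is fixed and connected. By [3, Theorem 2], law (4) does so over every uniformly jointly connected graph if $k>2+(n-1)a^*/2$. Any agent under (4) moves exactly like a unit mass under (3).

## III. Semi-global aggregation over switching communication graphs

Let $q$ and $F$ denote the stacked vectors. The following proof uses a Lyapunov function with a position–momentum cross term, as in [3], [9].

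**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and the graph is uniformly jointly connected. Let $q_0\in\mathcal X_0$ and*
$$\Lambda=1+2(n-1)a^*,\qquad r=\|q(0)-\mathbf 1\otimes q_0\|+\sqrt{m^*}\,\|\dot q(0)\|.$$
*If $k\ge2\sqrt{\Lambda\max\{m^*,4k_Cr\}}$, then the solution of (2), (3) achieves set aggregation.*

*Proof.* Put $e=q-\mathbf 1\otimes q_0$ and $D=e^{\rm T}(L\otimes I_m)e+\sum_i\|q_i\|_{\mathcal X_i}^2$. By (1), $e^{\rm T}F\le-D$. Since $\|L\|\le\Lambda-1$, the Cauchy–Schwarz inequality gives $\|F\|^2\le\Lambda D$.

Let $M={\rm diag}(M_i)$, $C={\rm diag}(C_i)$ and $\beta=k^2/(4\Lambda)\ge m^*$. Define
$$\tilde e=e+\frac1kM\dot q,\qquad V=\frac12\|\tilde e\|^2+\frac{\beta}{2k^2}\dot q^{\rm T}M\dot q.$$
Since $k\dot{\tilde e}=F+C^{\rm T}\dot q$,
$$
\begin{aligned}
k\dot V&\le-D+\frac{2\beta}{k}\|F\|\|\dot q\|-(\beta-k_C\|\tilde e\|)\|\dot q\|^2\\
&\le-\frac D2-\Big(\frac\beta2-k_C\sqrt{2V}\Big)\|\dot q\|^2.
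\end{aligned}
$$
We have $\sqrt{2V(0)}\le r$ and $k_Cr\le\beta/4$. Hence $V$ is nonincreasing, and $D+\|\dot q\|^2$ is integrable. It follows that $q,\dot q,\ddot q$ are bounded, and Barbalat's lemma gives $\dot q\to0$.

Each edge of the union graph on $[t,t+T_0)$ is present for a time $\tau_d$ within $[t-\tau_d,t+T_0+\tau_d]$. Both the oscillation of $q$ and the integral of $D$ over this window tend to zero. Therefore $q_i-q_j\to0$ and $\|q_i\|_{\mathcal X_i}\to0$. Every limit point of the bounded curve $q_i$ thus lies in $\mathcal X_0$. ∎

For constant inertia matrices we may take $k_C=0$, and the result is global. We next show that a single arm makes the restriction on $r$ necessary.

## IV. Divergence over switching communication graphs

Let $n=3$ and $m=2$, and write $q_i=(q_{ix},q_{iy})$. Agents 2 and 3 are unit masses. Agent 1 is the *arm*, with shoulder angle $q_{1x}$ and elbow angle $\varphi=q_{1y}$. As in [3], the angles are real numbers and are not reduced modulo $2\pi$.

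**Assumption 3.** The arm has a smooth, positive definite, $2\pi$-periodic inertia matrix
$$M(\varphi)=\begin{bmatrix}A(\varphi)&B(\varphi)\\B(\varphi)&J(\varphi)\end{bmatrix},$$
and $C_1$ is given by its Christoffel symbols. The function $A$ is nonconstant, and $\max J<\min A$.

The planar two-link arm has $A=\theta_1+2\theta_2\cos\varphi$, $B=\theta_3+\theta_2\cos\varphi$ and $J=\theta_3$. It satisfies Assumption 3 when $\theta_2>0$ and $\theta_1-2\theta_2>\theta_3$. This includes the values $(\theta_1,\theta_2,\theta_3)=(1.301,0.256,0.096)$ used in [3].

Put $g=B/A$ and $\mu=J-B^2/A>0$, and let $g_0$ be the mean of $g$ over a period. Reflecting the first coordinate of all agents and targets changes the sign of $B$ and preserves the form of (3). We may therefore assume $g_0\ge0$.

For a small $\delta>0$, define
$$\ell_1=(-\delta,1),\qquad \ell_3=(-0.9\,\delta,1),$$
$$\mathcal X_1=\mathbb R\ell_1,\qquad\mathcal X_2=\mathbb R^2,\qquad\mathcal X_3=\mathbb R\ell_3.$$
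Then $\mathcal X_0=\{0\}$. The graph $\mathcal G_1$ has the edge $\{1,2\}$, and $\mathcal G_2$ has the edge $\{2,3\}$, both of unit weight. We also allow a permanent edge $\{1,3\}$ of weight $\eta\ge0$, where $\eta=0$ means that it is absent.

For $\eta=0$, the force in mode $\sigma\in\{1,2\}$ is $F=-H_\sigma q$, with $H_\sigma$ symmetric and positive semidefinite.

### A. Motion between two switches

Given an amplitude $R>0$, rescale a switching interval by
$$q(t_l+ks)=Rz(s),\qquad 0\le s\le S=\frac{t_{l+1}-t_l}{k},\qquad \varepsilon=\frac1{k^2},\qquad\omega=\frac R{k^2}.$$
A prime denotes $d/ds$, and a subscript $\varphi$ denotes $d/d\varphi$. Write $z_i=(x_i,y_i)$. For the arm, put
$$v=z_1',\qquad f=F_1/R,\qquad p=Av_x+Bv_y,\qquad T=\tfrac12v^{\rm T}Mv.$$
The equations of the arm become
$$\varepsilon(Mv)'=f-v+\frac\omega2\begin{bmatrix}0\\v^{\rm T}M_\varphi v\end{bmatrix},\qquad \varphi'=Rv_y. \tag{5}$$
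We will use the identities
$$\varepsilon p'=f_x-v_x,\qquad\varepsilon T'=f^{\rm T}v-\|v\|^2, \tag{6}$$
$$v_x=p/A-gv_y,\qquad 2T=p^2/A+\mu v_y^2. \tag{7}$$

The first lemma gives a decay estimate that is uniform in the amplitude.

**Lemma 1.** *There are $\varepsilon_0,c_0,c_1>0$, depending only on $M$ and $\delta$, with the following property. If $\varepsilon\le\varepsilon_0$, $S\ge1$ and $\eta S\le\varepsilon_0$, then in either mode and for every $R$,*
$$\|z(s)\|\le c_1N,\qquad\|z'(s)\|+\|H_\sigma z(s)\|\le c_1N(e^{-c_0s}+\eta) \tag{8}$$
*on $[0,S]$, where $N=\|z(0)\|+\|z'(0)\|$.*

*Proof.* The constants may change from line to line. The total energy is nonincreasing within a mode, so the solution exists on $[0,S]$.

Let $\Phi=-H_\sigma z$ and $Z=\max_{[0,S]}\|z\|$. The edge $\{1,3\}$ contributes a scaled force $\Delta$ with $\|\Delta\|\le2\eta Z$. Put $P={\rm diag}(M,I,I)z'$ and $E=\frac12P^{\rm T}z'$. A hat denotes deletion of the $y_1$ entry. Then
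$$\varepsilon\hat P'=\hat\Phi+\hat\Delta-\hat z',\qquad \varepsilon E'=(\Phi+\Delta)^{\rm T}z'-\|z'\|^2.$$

The kernel of $H_1$ contains $(\ell_1,\ell_1,0)$, and that of $H_2$ contains $(\ell_1,0,0)$. Both vectors have $y_1=1$. Since $\Phi\perp\ker H_\sigma$, it follows that $\|\Phi\|\le c_1\|\hat\Phi\|$.

For small $\varepsilon$, the function
$$V=\varepsilon E+\tfrac12z^{\rm T}H_\sigma z-\varepsilon\hat P^{\rm T}\hat\Phi$$
lies between positive constant multiples of $\varepsilon\|z'\|^2+\|\Phi\|^2$. Moreover,
$$
\begin{aligned}
V'&=-\|z'\|^2-\|\hat\Phi\|^2+\hat\Phi^{\rm T}\hat z'-\varepsilon\hat P^{\rm T}\hat\Phi'+\Delta^{\rm T}z'-\hat\Delta^{\rm T}\hat\Phi\\
&\le-c_0V+c_1\eta^2Z^2.
\end{aligned}
$$
Hence $\|\Phi\|\le c_1(Ne^{-c_0s}+\eta Z)$. The inequality $\varepsilon E'\le-c_0E+\|\Phi+\Delta\|^2$ gives the same bound for $\|z'\|$. Integrating it yields $Z\le c_1N+c_1\eta SZ$. For small $\varepsilon_0$ the last term is absorbed, and (8) follows. ∎

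**Definition 2.** Consider a sequence of scaled solutions in one mode, with bounded $z(0),z'(0)$ and with
$$\varepsilon\to0,\qquad\omega\to\infty,\qquad S\to\infty,\qquad\eta S\to0. \tag{9}$$
A locally uniform limit $\bar z$ of such a sequence on $[0,\infty)$ is a *limit motion*.

By Lemma 1, every such sequence has a subsequence converging to a Lipschitz limit motion. Integrating (8) shows that $\bar z(\infty)$ exists and that, along this subsequence,
$$z(S)\to\bar z(\infty). \tag{10}$$
The functions $v,f,f'$ are uniformly bounded, and $f$ converges locally uniformly to $\bar f=-(H_\sigma\bar z)_1$. Also $R=\omega/\varepsilon\to\infty$. Integrating the equations of the unit masses gives $\bar z_i'=-(H_\sigma\bar z)_i$ for $i=2,3$.

### B. Locking and release of the elbow

Unlike the unit masses, the arm does not follow the gradient flow in the limit.

**Lemma 2 (Locking).** *There is $\kappa>0$, depending only on $M$, such that every limit motion satisfies, almost everywhere,*
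$$\bar x_1'=\bar f_x,\qquad(\bar y_1')^2\le\bar f_y\bar y_1', \tag{11}$$
$$\bar y_1'=0\quad\text{wherever }|\bar f_y|\le\kappa|\bar f_x|. \tag{12}$$

*Proof.* Integrating the first equation of (6) gives $\bar x_1'=\bar f_x$. Put $w=(v_x-f_x,v_y)$. By (6),
$$\varepsilon(T-f_xp)'=-\|w\|^2+f_yv_y-\varepsilon f_x'p.$$
Since $v_y$ converges weakly to $\bar y_1'$, on every bounded interval $I$ we obtain
$$\int_I\|w\|^2\longrightarrow\int_I\bar f_y\bar y_1'. \tag{13}$$
Weak lower semicontinuity of the $L^2$ norm gives the inequality in (11).

Next, let $h=Bw_x+Jw_y=(Mv)_y-Bf_x$. By (5),
$$h'/R=\tfrac12A_\varphi v_x^2+B_\varphi w_xw_y+\tfrac12J_\varphi w_y^2+o(1)$$
uniformly on $I$. Consequently,
$$(A_\varphi h)'/R=\tfrac12A_\varphi^2v_x^2+O(\|w\|^2)+o(1).$$
Here and in the rest of this proof, the constants multiplying $\|w\|^2$ depend only on $M$. The integral of the left side tends to zero. Using $f_x^2\le2v_x^2+2w_x^2$, we get
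$$\int_IA_\varphi^2f_x^2\le c_1\int_I\|w\|^2+o(1).$$

Let $\alpha$ be the mean of $A_\varphi^2$, which is positive because $A$ is nonconstant. The function $A_\varphi^2-\alpha$ has a periodic primitive. Integration by parts therefore gives $\int_If_x(A_\varphi^2-\alpha)v_y=O(1/R)$. Hence
$$\Big|\int_If_xv_y\Big|\le\frac1{2\alpha}\int_IA_\varphi^2(f_x^2+v_y^2)+o(1)\le c_2\int_I\|w\|^2+o(1).$$
By (13) and Lebesgue differentiation, $|\bar f_x\bar y_1'|\le c_2\bar f_y\bar y_1'$ almost everywhere.

Take $\kappa=1/(2c_2)$. Where $|\bar f_y|\le\kappa|\bar f_x|$, the last inequality forces $\bar f_y\bar y_1'=0$. Then (11) gives $\bar y_1'=0$. ∎

Lemma 2 would allow the elbow to stay locked forever. The next lemma excludes this when the shoulder reverses.

**Lemma 3 (Release).** *Let $s_0>0$. Suppose that a limit motion has $\bar f_y(s_0)>0$, and that $\bar f_x$ is positive just before $s_0$ and negative just after $s_0$. Then $\bar y_1$ is not constant on any neighborhood of $s_0$.*

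*Proof.* Suppose that $\bar y_1$ is constant near $s_0$. We construct an invariant region in which $p<0$ is possible only while the elbow rotates forward. The constants $c_1$ below depend only on $M$.

*Step 1: A barrier function.* Put
$$J^*=\max J,\qquad W=T-\frac{p^2}{2J^*},\qquad\xi=v_x-\frac p{J^*}.$$
By (7),
$$2W=\mu v_y^2-\Big(\frac1{J^*}-\frac1A\Big)p^2,\qquad p\xi=2W-\mu v_y^2-gpv_y. \tag{14}$$
Assumption 3 bounds $1/J^*-1/A$ below by a positive constant. From (6) and (14),
$$
\begin{aligned}
\varepsilon W'&=(f_x-v_x)\xi+f_yv_y-v_y^2\\
&=f_yv_y+f_x\xi-Q+\frac{gpv_y-2W}{J^*},
\end{aligned} \tag{15}
$$
where $Q=\xi^2+(1-\mu/J^*)v_y^2\ge0$.

Fix $b>0$ sufficiently small in terms of $M$ and $f_0=\bar f_y(s_0)$. Choose an interval $I$ around $s_0$ on which $\bar y_1$ is constant and, far enough along the sequence,
$$f_y\ge f_0/2,\qquad|f_x|\le\frac b{4\max A}. \tag{16}$$

Let $G$ be a periodic primitive of $g-g_0$. Let $\chi$ be a smooth function that vanishes for $p\le b$ and has derivative $\chi_p\in[0,1]$, with $\chi_p=1$ for $p\ge2b$. Then $\chi\ge0$, and $|p-\chi(p)|\le2b$ for $p\ge-b$. Define
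$$\widetilde W=W-\frac{\chi(p)G(\varphi)}{J^*\omega}.$$
Since $|\widetilde W-W|\le c_1p^2/(b\omega)$, (14) implies, for large $\omega$,
$$\widetilde W\ge0\ \Rightarrow\ \|v\|\le c_1|v_y|,\qquad \widetilde W\le0\ \Rightarrow\ \|v\|\le c_1|p|. \tag{17}$$
By (15),
$$\varepsilon\widetilde W'=\Big(f_y+\frac{g_0\chi}{J^*}\Big)v_y-Q+\mathcal E,$$
where
$$\mathcal E=f_x\xi+\frac{(p-\chi)gv_y}{J^*}-\frac{2W}{J^*}-\frac{\chi_p(f_x-v_x)G}{J^*\omega}.$$

Consider a point with $\widetilde W=0$ and $p\ge-b$. The last two terms of $\mathcal E$ vanish if $p\le b$. If $p>b$, they are $O(1/\omega)$, while $|v_y|\ge b/c_1$ by (17). Thus $|\mathcal E|\le c_1b|v_y|$ for large $\omega$. If also $|p|\le b$, then (17) gives $Q\le c_1b|v_y|$. Since $g_0\chi\ge0$ and $b$ is small, we obtain:

- **(a)** If $\widetilde W=0$, $v_y<0$ and $p\ge-b$, then $\widetilde W'<0$.
- **(b)** If $\widetilde W=0$, $v_y>0$ and $|p|\le b$, then $\widetilde W'>0$.

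At an instant when $v=0$, (5) gives $\varepsilon p'=f_x$ and $\varepsilon\mu v_y'=f_y-gf_x$. Together with (14) and (16), this yields:

- **(c)** Just before any instant at which $v=0$, we have $\widetilde W>0$ and $v_y<0$.

*Step 2: An invariant region.* Consider the open set of states $(\varphi,v)$ given by
$$\mathcal R=\{p>0,\ \widetilde W<0\}\ \cup\ \{p>0,\ v_y>0\}\ \cup\ \{p>-b,\ \widetilde W>0,\ v_y>0\}.$$
We claim that a solution cannot leave $\mathcal R$ during $I$. For $v\ne0$, (17) shows that $\widetilde W\ge0$ implies $v_y\neq0$, and that $p=0$ implies $\widetilde W>0$. A first exit must therefore fall under one of four cases.

*Case I: $v=0$.* By (c), the solution was outside $\mathcal R$ just before the exit, which is impossible.

*Case II: $p>0$, $\widetilde W=0$, $v_y<0$.* Just before the exit we must have $\widetilde W<0$. This contradicts (a).

*Case III: $-b<p<0$, $\widetilde W=0$, $v_y>0$.* Just before the exit we must have $\widetilde W>0$. This contradicts (b).

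*Case IV: $p=-b$.* Consider the interval from the last time at which $p=-b/2$ to the exit. There $p\le-b/2$ and $v_y\ge0$. By (6), (7) and (16),
$$\varepsilon(p-G/\omega)'=f_x-p/A+g_0v_y>0.$$
Thus $p$ decreases by at most $2\max|G|/\omega$, which is less than $b/2$ for large $\omega$. This is a contradiction, and the claim follows.

*Step 3: The contradiction.* Since $\bar y_1$ is constant on $I$, (13) gives $w\to0$ in $L^2(I)$. Along a subsequence, $v(s)\to(\bar f_x(s),0)$ for almost every $s\in I$. Choose two such points $s_-<s_0<s_+$ with $\bar f_x(s_-)>0>\bar f_x(s_+)$.

By (17), eventually $\widetilde W<0$ at both points. Moreover, $p(s_-)>0>p(s_+)$. The state therefore belongs to $\mathcal R$ at $s_-$ but not at $s_+$, contradicting Step 2. ∎

### C. Growth over one switching cycle

For $\zeta\in\mathbb R$, define the configuration
$$z^\zeta=\big(\ell_1,\ (1+\delta^2\zeta)\ell_3,\ (1+\delta^2\zeta)\ell_3\big).$$

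**Proposition 1.** *Let $\delta$ be sufficiently small, depending only on $M$, and let $\zeta\in[0.08,0.1]$. Follow any limit motion of mode 1 from $z^\zeta$ to its endpoint, and then any limit motion of mode 2 from that endpoint. The final configuration is $\rho z^{\zeta^+}$, with $\rho>1$ and $\zeta^+\in(0.08,0.1)$.*

*Proof.* We omit the bars. All $O(\cdot)$ bounds are uniform in $\zeta$ and in the choice of limit motion.

In mode 1, agent 3 is isolated and lies on its line, so it stays fixed. Put $\gamma=1/(1+\delta^2)$ and introduce $a,b,d,Y$ by
$$x_1+\delta y_1=\delta a,\qquad x_2-x_1=\delta b,\qquad y_2-y_1=\delta^2d,\qquad y_1=1+\delta^2Y.$$
Then
$$f_x=\delta(b-\gamma a),\qquad f_y=\delta^2(d-\gamma a), \tag{18}$$
$$a'=b-\gamma a+\delta^2Y',\qquad b'=\gamma a-2b,\qquad d'=-d-Y'. \tag{19}$$
Initially $a=Y=0$, $b=0.1-0.9\delta^2\zeta$ and $d=\zeta$.

*Step 1: The elbow advances on $[0,1]$.* By (11), $|Y'|\le|d-\gamma a|$. Gronwall's inequality therefore bounds $a,b,d,Y'$ on $[0,1]$, uniformly in $\delta$. It follows from (19) that $(a,b)$ and its derivative are within $O(\delta^2)$ of $(a_0,b_0)$ and its derivative, where
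$$a_0(s)=\frac{e^{-\lambda_-s}-e^{-\lambda_+s}}{10\sqrt5},\qquad b_0=a_0+a_0'>0,\qquad\lambda_\pm=\frac{3\pm\sqrt5}2.$$

The function $a_0'=b_0-a_0$ has exactly one zero. This zero is simple and lies at $\ln(\lambda_+/\lambda_-)/\sqrt5\in(0.86,0.87)$. Hence $f_x$ has exactly one zero $s_0$ in $[0,1]$, it is interior, and $f_x$ changes there from positive to negative.

By (18), $|f_y|\le\kappa|f_x|$ outside an interval of length $O(\delta)$ around $s_0$. Lemma 2 then gives $\int_0^1|Y'|=O(\delta)$, so that $d=\zeta e^{-s}+O(\delta)$.

The function $e^sa_0(s)$ is increasing, and its value at $s=1$ is less than $0.075$. Therefore
$$d-\gamma a\ge0.005\,e^{-s}-O(\delta)>0\qquad\text{on }[0,1].$$
Thus $f_y>0$ on $[0,1]$, and (11) gives $Y'\ge0$. Applying Lemma 3 at $s_0$, we conclude that
$$0<Y(1)=O(\delta). \tag{20}$$

*Step 2: The elbow stays locked on $[1,\infty)$.* First consider the linear system obtained by setting $Y'=0$ in (19), starting from the values at $s=1$. With $h=\gamma a-b$, it reads
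$$h'=b-(1+\gamma)h,\qquad b'=h-b,\qquad d'=-d.$$
Its solution tends to zero. At $s=1$, both $h$ and $b$ exceed a positive constant independent of $\delta$, and they remain positive afterwards. Choose $N\ge2$, independent of $\delta$, such that $b\le Nh$ and $|d|\le Nb$ at $s=1$.

The first inequality persists because, where $b=Nh$,
$$(Nh-b)'=\big(N(N-1-\gamma)+N-1\big)h>0.$$
The second persists because $b'\ge-b$. Hence, for small $\delta$ and all $s\ge1$,
$$|f_y|\le\delta(N^2+N+1)|f_x|<\kappa|f_x|. \tag{21}$$

By (12), the limit motion agrees with this linear solution as long as $|f_y|<\kappa|f_x|$. By (21), there is no first time at which that inequality fails. Mode 1 therefore ends with
$$z_1=z_2=\rho\ell_1,\qquad \rho=1+\delta^2Y(1).$$
By (20), $1<\rho=1+O(\delta^3)$.

*Step 3: Mode 2.* The arm is now isolated and starts on its line. By (11), its speed is at most its distance from that line, so it stays fixed.

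Agents 2 and 3 follow a linear gradient flow that conserves $\ell_3^{\rm T}(z_2+z_3)$. They converge to the common point
$$\frac12\Big(1+\delta^2\zeta+\rho\,\frac{1+0.9\delta^2}{1+0.81\delta^2}\Big)\ell_3.$$
The final configuration is thus $\rho z^{\zeta^+}$, where
$$\zeta^+=\tfrac12(\zeta+0.09)+O(\delta)\in(0.08,0.1).\qquad∎$$

### D. Divergence and the radius of attraction

Fix $\delta$ as in Proposition 1, small enough that also $\|z^{0.09}\|<2$. For a state with $q_{1y}>0$, put
$$R=q_{1y},\qquad\zeta=\delta^{-2}(q_{3y}/R-1).$$
Given $K,\vartheta>0$, define the nonempty open set
$$\Omega_k=\big\{(q,\dot q):\ R>Kk^2,\quad 0.08<\zeta<0.1,\quad\|q-Rz^\zeta\|+k\|\dot q\|<\vartheta R\big\}.$$

**Theorem 2.** *Suppose that Assumption 3 holds. There are $K\ge1$, $\vartheta>0$ and $\lambda>1$, depending only on $M$, with the following property. Let $k\ge K$, and let the graph alternate $\mathcal G_1,\mathcal G_2,\mathcal G_1,\dots$ at any times satisfying*
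$$t_{l+1}-t_l\ge Kk,\qquad\eta\,(t_{l+1}-t_l)\le k/K. \tag{22}$$
*Then every solution of (2), (3) for the above network that starts in $\Omega_k$ satisfies*
$$q_{1y}(t_{2l})\ge\lambda^l\,q_{1y}(0),\qquad l=0,1,2,\dots$$
*In particular, for $\eta=0$ the switching intervals may be arbitrarily long.*

*Proof.* Let $R^+$ and $\zeta^+$ be the values of $R$ and $\zeta$ after one cycle $\mathcal G_1,\mathcal G_2$. We first claim that there is a positive integer $\nu$ with the following property. For $K=\nu$ and $\vartheta=1/\nu$, every cycle that has $k\ge K$, satisfies (22) and starts in $\Omega_k$ ends with
$$R^+\ge(1+1/\nu)R,\qquad0.08<\zeta^+<0.1. \tag{23}$$

Otherwise, choose a violating cycle for each $\nu$, and scale both of its intervals by its initial amplitude $R$. Condition (9) then holds in both modes. Along a subsequence, $z(0)\to z^\zeta$ for some $\zeta\in[0.08,0.1]$. Lemma 1 bounds the initial data of the second interval.

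Passing to further subsequences and using (10), we obtain two consecutive limit motions. By Proposition 1, the final scaled configurations converge to a point $\rho z^{\zeta_*}$ with $\rho>1$ and $\zeta_*\in(0.08,0.1)$. Thus (23) holds for large $\nu$ in the subsequence. This contradiction proves the claim.

Fix such a $\nu$, and put $\vartheta=1/\nu$ and $\lambda=1+1/\nu$. Increasing $K$ only restricts the admissible cycles, so (23) remains valid.

By (22), $\eta\le K^{-2}$. For large $K$, two applications of Lemma 1 show that, at the end of a cycle,
$$\|z'\|+\|H_2z\|\le c_1(e^{-c_0K}+K^{-2}).$$
The linear map $z\mapsto z-(y_1\ell_1,y_3\ell_3,y_3\ell_3)$ vanishes on $\ker H_2$. Its norm at $z$ is therefore at most a constant times $\|H_2z\|$. In the original variables, this gives
$$\|q-R^+z^{\zeta^+}\|+k\|\dot q\|\le c_1R(e^{-c_0K}+K^{-2})<\vartheta R^+$$
once $K$ is large enough.

Every admissible cycle thus maps $\Omega_k$ into itself and multiplies $R$ by at least $\lambda$. Induction completes the proof. ∎

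For this network with $\eta=0$, define the *guaranteed radius of attraction* $r^*(k,\tau_d)$ as the supremum of all $r$ such that law (3) achieves set aggregation:

- from every initial state with $\|q(0)\|+\sqrt{m^*}\|\dot q(0)\|\le r$, and
- under every uniformly jointly connected switching between $\mathcal G_1$ and $\mathcal G_2$ with dwell time $\tau_d$.

**Corollary 1.** *Suppose that Assumption 3 holds. For every $k\ge\max\{K,\sqrt{20m^*}\}$ and every $\tau_d>0$,*
$$\frac{k^2}{80k_C}\le r^*(k,\tau_d)\le2Kk^2.$$

*Proof.* The lower bound is Theorem 1 with $\Lambda=5$. For the upper bound, alternate the graphs with intervals of length $\max\{\tau_d,Kk\}$. This periodic signal is uniformly jointly connected. Theorem 2 applies to the initial state $(Rz^{0.09},0)$ for every $R>Kk^2$. ∎

Within this range of gains, guaranteeing aggregation from a ball of radius $r$ therefore requires damping of order $\sqrt r$. No dwell time reduces this order.

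### E. Discussions

*1) Connected graphs.* For $\eta>0$, both graphs are connected, so each one alone gives global aggregation by Remark 1. Nevertheless, the single network with $\eta=K^{-2}$ diverges for every $k\ge K$ when the intervals have length $Kk$. Longer intervals are covered by smaller values of $\eta$.

*2) One uncompensated agent suffices.* By Remark 1, agents 2 and 3 may be arbitrary Lagrangian systems using (4). Take three copies of the arm of [3], with $\eta=0$, large $k$ and a periodic signal satisfying (22). If all three use (4), they aggregate globally. If agent 1 alone changes to (3), they diverge from $\Omega_k$.

*3) Arbitrarily weak nonlinearity suffices.* For a two-link arm with $\theta_2=0$, Theorem 1 is global. If $\theta_1>\theta_3$, then Theorem 2 applies for every sufficiently small $\theta_2>0$.

*4) Small gains.* Multiplying all inertia matrices by $\alpha>0$ is equivalent, after a change of time, to replacing $k$ by $k/\sqrt\alpha$. Hence every gain $k>0$ fails on a sufficiently light copy of the network.

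*5) Scope.* The constants in Theorem 2 come from compactness and are not explicit. The construction uses unbounded local targets, as Assumption 1 permits, and switching intervals that grow with $k$. It does not decide the case of bounded local targets, or of one fixed switching signal as $k\to\infty$.

## V. Conclusions

The global switching theorem of [3] does not extend to its model-free control law. A standard two-link arm can act as a ratchet that carries a three-agent network away from its common target, under arbitrarily large damping and arbitrarily slow switching. The law remains valid semi-globally. For large gains it guarantees a radius of attraction of order $k^2$, and the example shows that this order cannot be improved by any dwell time.

## References

[1] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automatic Control*, vol. 55, 2010.

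[2] G. Shi, K. H. Johansson, and Y. Hong, "Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[3] Z. Meng, T. Yang, G. Shi, D. V. Dimarogonas, Y. Hong, and K. H. Johansson, "Cooperative set aggregation for multiple Lagrangian systems," arXiv:1402.2634, 2014.

[4] Z. Meng, T. Yang, G. Shi, D. V. Dimarogonas, Y. Hong, and K. H. Johansson, "Targeted agreement of multiple Lagrangian systems," *Automatica*, vol. 84, pp. 109–116, 2017.

[5] W. Ren, "Distributed leaderless consensus algorithms for networked Euler–Lagrange systems," *Int. J. Control*, vol. 82, pp. 2137–2149, 2009.

[6] E. Nuño, I. Sarras, and L. Basañez, "Consensus in networks of nonidentical Euler–Lagrange systems using P+d controllers," *IEEE Trans. Robotics*, vol. 29, 2013.

[7] T. Liu and J. Huang, "Adaptive leader-following consensus for uncertain Euler-Lagrange systems under directed switching networks," arXiv:1604.07261, 2016.

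[8] H. Wang, "Dynamic feedback for consensus of networked Lagrangian systems," arXiv:1707.03657, 2017.

[9] M. Ye, B. D. O. Anderson, and C. Yu, "Leader tracking of Euler-Lagrange agents on directed switching networks using a model-independent algorithm," arXiv:1802.00906, 2018.

[10] C. Zhao, J. Zhu, and L. Guo, "On global regulatability of robot manipulators by classical PID," arXiv:2609.01207, 2026.

[11] F. A. Bornemann, "Homogenization in time II: Mechanical systems subject to friction and gyroscopic forces," Preprint SC 97-65, Konrad-Zuse-Zentrum Berlin, 1997.

[12] A. Mielke, "Emergence of rate-independent dissipation from viscous systems with wiggly energies," *Continuum Mechanics and Thermodynamics*, vol. 24, 2012.

[13] P. Gidoni and A. DeSimone, "On the genesis of directional friction through bristle-like mediating elements," arXiv:1602.05611, 2016.

[14] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.
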